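\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\HH}{\mathbb H}
\newcommand{\RR}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{frontmatter}
\title{Fixed-time synchronization of quaternion-valued memristor-based neural networks with mixed delays from partial observations and a small probe}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies when, and how fast, a quaternion-valued memristor-based network with bilateral coefficients and mixed delays can be synchronized if only some drive neurons are observed. The model and its input are known. The activations are bounded and real-analytic, the undelayed ones are embeddings, and the switched weights satisfy an explicit generic condition. Suppose that every neuron has a path of undelayed connections to an observed neuron, and add an explicit continuous probe of arbitrarily small amplitude to a constant input. We prove that the observations then determine the whole state after time $\max\{2\tau,\delta\}$, for all histories and all Filippov solutions. Here $\tau$ bounds the time-varying delay and $\delta$ is the distributed delay. Synchronization follows within any longer time, so one observed neuron suffices when the undelayed graph is strongly connected. The path condition is necessary when every connection has an undelayed part, and the time is optimal in the worst case for $n\ge4$ neurons. For constant delays a random band-limited probe also works, almost surely for each drive history. The time is then $4n\tau$ if $\delta\in\{0,\tau\}$ and $O(n\log n)$ for other fixed delays. No smooth input makes the observations determine the state before $(n-2)\tau$ in the worst case.
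\end{abstract}
\end{frontmatter}

\section{Introduction}

A quaternion-valued neuron carries a signal with several components, such as a color pixel. Since quaternions do not commute, its weights may act from one side or from both. In quaternion-valued memristor-based neural networks (QVMNNs), the weights of a neuron also jump when the modulus of its state crosses a threshold. With transmission delays, the resulting system is discontinuous and infinite-dimensional.

Fixed-time synchronization (FXTSYN) requires a response network to agree exactly with a drive network after a time that does not depend on the initial data \cite{Pol}. Criteria for quaternion networks were given in \cite{CZCH} and, with preassigned settling times, in \cite{PLWL}. Zhang, Yang, Kou and Liu \cite{ZYKL} formulated QVMNNs with bilateral coefficients and mixed delays. They studied the unilateral case without decomposition, left the bilateral case aside, and proposed applications to secure communication and to images with missing pixels.

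Their controllers feed back the error of every neuron, so the receiver must already possess the entire drive state. In both applications that state is what the receiver lacks. This leads to the question considered here. \emph{Which neurons have to be observed for FXTSYN to be possible, and how long must they be observed?}

Existing results with partial measurements treat other situations. Estimators for delayed or memristive networks give asymptotic bounds \cite{LWYA,Tian}, and the prescribed-time output feedback of \cite{ZF} concerns finite-dimensional linear plants. The closest theorem is Sussmann's \cite{Sus}: for a finite-dimensional analytic system, a generic input distinguishes any two states that some input distinguishes. Observability of smooth undelayed networks is studied in \cite{AS,Joly}. Embedding theorems of Takens type \cite{Tak,SYC} extend to finite-dimensional invariant sets of infinite-dimensional systems \cite{Rob}. For delay systems there are observers under linearizing structural conditions \cite{MMV}, and a time proportional to the dimension appears in Henry's theorem on linear autonomous equations \cite{Hen}.

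Two obstacles separate these results from our question. An unknown history consists of arbitrary functions, which can be chosen to cancel the effect of a hidden error on the observations. Moreover, a neuron may slide on its threshold, and it then absorbs part of the signal that it receives. To our knowledge, no exact fixed-time result from partial observations is available in this setting. Under the assumptions of Section 2, the contributions are the following.

\begin{itemize}
\item One explicit, arbitrarily small probe makes FXTSYN possible whenever every neuron has a path of undelayed connections to an observed one. Any settling time above $\max\{2\tau,\delta\}$ is attained, whatever the size of the network. Bilateral coefficients, time-varying delay and nonunique solutions are allowed. The path condition is necessary if every connection has an undelayed part (Theorem \ref{T1}).

\item High frequencies are not essential. For constant delays, a random probe of arbitrarily small amplitude and bandwidth works almost surely for each drive history, in a time that is linear or nearly linear in $n$ (Theorem \ref{T2}).

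\item The time $\max\{2\tau,\delta\}$ is optimal in the worst case when $n\ge4$. For smooth inputs, the time needed to determine the state can grow linearly with $n$ (Theorem \ref{T3}). The real-valued analogue of the first result fails on an open set of weights (Example 3).
\end{itemize}

Several ideas are borrowed. Repeated differentiation along input vector fields is classical \cite{HK}, and probing as a source of extra measurements appears in \cite{CJM}. Our roughness condition is a delayed variant of those in \cite{HP,FS}, and the probe is a Weierstrass-type series with varying regularity, as in \cite{DLM}. The proof of Theorem \ref{T2} combines a reduction of differential-algebraic equations in the spirit of \cite{RR}, a count of free functions as in \cite{Fli}, and a prevalence argument as in \cite{SYC,BGS}.

Section 2 presents the model and three lemmas. Section 3 contains the controller and the theorems. Examples are given in Section 4 and conclusions in Section 5.

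\medskip
\noindent\textbf{Notations.} $\HH$ is the set of quaternions, identified with $\RR^4$, and $N=4n$. The Euclidean inner product and norm are $\ip\cdot\cdot$ and $|\cdot|$, and $|S|$ is the cardinality of a finite set. Linear means real-linear and analytic means real-analytic. Intervals have positive length, and submanifolds are embedded.

\section{Model Formulation and Preliminaries}

\subsection{Quaternion Algebra Fundamentals}

The algebra $\HH$ has basis $1,i,j,k$ with $i^2=j^2=k^2=ijk=-1$. A \emph{bilateral coefficient} is a linear map $Av=\grave a v\acute a$ with $\grave a,\acute a\in\HH$. It is \emph{unilateral} if $\acute a=1$. Since $|Av|=|\grave a||\acute a||v|$, every nonzero coefficient is invertible.

\subsection{QVMNNs with Bilateral Coefficients}

The drive system is the bilateral model of \cite{ZYKL} with a continuous input $I:[0,\infty)\to\HH^n$:
\begin{align}
\dot x_p={}&-d_px_p+\sum_{q=1}^nA_{pq}(x_p)f_q(x_q)+\sum_{q=1}^nB_{pq}(x_p)g_q\big(x_q(t-\tau(t))\big)\nonumber\\
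&+\sum_{q=1}^nC_{pq}(x_p)\int_{t-\delta}^th_q(x_q(s))\,ds+I_p(t).\label{drive}
\end{align}
Here $d_p>0$, $\delta\ge0$, and $\tau(\cdot)$ is $C^2$ with $0<\tau(t)\le\tau$. The coefficient $A_{pq}(x_p)$ equals $A^0_{pq}$ for $|x_p|\le r_p$ and $A^1_{pq}$ for $|x_p|>r_p$, where $r_p>0$. The same holds for $B_{pq}$ and $C_{pq}$. Neuron $p$ is \emph{switching} if one of its coefficients takes two different values. A \emph{history} is any continuous function on $[-\rho,0]$, where $\rho=\max\{\tau,\delta\}$.

Put $\sigma(t)=t-\tau(t)$ and collect the delayed data in
\[
D(t)=\big(g(x(\sigma(t))),z(t)\big),\qquad z(t)=\int_{t-\delta}^th(x(s))\,ds .
\]
For $D=(v,z)$ and $\epsilon\in\{0,1\}$, let
\[
F_p^\epsilon(x,D)=-d_px_p+\sum_q\big(A^\epsilon_{pq}f_q(x_q)+B^\epsilon_{pq}v_q+C^\epsilon_{pq}z_q\big),\qquad J_p=F^1_p-F^0_p .
\]
A \emph{solution} is a continuous extension of a history that is locally absolutely continuous for $t\ge0$ and satisfies
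\begin{equation}\label{fil}
\dot x_p=F^0_p(x,D)+\theta_pJ_p(x,D)+I_p\quad\text{a.e.}
\end{equation}
The multiplier $\theta_p(t)\in[0,1]$ is measurable. It equals $0$ where $|x_p|<r_p$ and $1$ where $|x_p|>r_p$. This is Filippov's definition \cite{Fil}. The weights of a neuron switch together and share one multiplier; we do not use the larger inclusion in which they are convexified separately.

The response $y$ obeys \eqref{drive} with an additional control $u_p(t)$. It has its own history and its own multipliers.

Let $O\subset\{1,\dots,n\}$ be the set of observed neurons. The \emph{record} of $x$ is $x_O=(x_p)_{p\in O}$. For $q\ne p$ there is a \emph{connection} $q\to p$ if one of the six coefficients with indices $pq$ is nonzero. It is an \emph{edge}, or has an undelayed part, if $A^0_{pq}$ and $A^1_{pq}$ are both nonzero.

\medskip
\noindent\textbf{Assumption (A1).} The maps $f_q,g_q,h_q:\HH\to\HH$ are bounded and analytic. Each $f_q$ is injective, and its differential $f_q'$ is everywhere invertible.

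\noindent\textbf{Assumption (A2).} For each switching neuron $p$ there is $q\ne p$ such that $\alpha A^0_{pq}+\beta A^1_{pq}$ is invertible for all real $(\alpha,\beta)\ne(0,0)$.

\noindent\textbf{Assumption (A3).} Every neuron outside $O$ has a directed path of edges to $O$.

\begin{remark}
The componentwise hyperbolic tangent and $v/\sqrt{1+|v|^2}$ satisfy (A1). For nonzero coefficients write $(A^0_{pq})^{-1}A^1_{pq}v=avb$. This map is a scaled rotation whose two angles are the sum and the difference of the arguments of $a$ and $b$. It has no real eigenvalue exactly when $|\mathrm{Re}\,a|/|a|\ne|\mathrm{Re}\,b|/|b|$. Hence (A2) holds for almost all weights. For unilateral weights, it asks that the two values of one incoming weight be linearly independent over $\RR$.
\end{remark}

Under (A1), the method of steps and the existence theorem for upper semicontinuous inclusions with compact convex values \cite[\S7]{Fil} give a solution for every history. All solutions extend to $[0,\infty)$ and are locally Lipschitz there. They need not be unique.

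\begin{definition}
The record \emph{determines $x$ after $T_0$} if, for every $T>T_0$, each solution $\tilde x$ with the same input and with $\tilde x_O=x_O$ on $[0,T]$ satisfies $\tilde x=x$ on $[T_0,T]$. The history of $\tilde x$ is arbitrary.
\end{definition}

\begin{definition}
An \emph{$O$-controller} is a possibly set-valued rule that chooses $u(t)$ from the model, the input, the past of $y$ and the record on $[0,t]$. It achieves \emph{FXTSYN within $T$} if closed-loop solutions exist globally for every drive solution and every response history, and every closed-loop solution satisfies $y(t)=x(t)$ at all $t\ge T$ in its domain.
\end{definition}

If two drive solutions have the same record on $[0,T]$ and differ at $T$, then FXTSYN within $T$ is impossible. Indeed, they admit the same responses on $[0,T]$.

\subsection{Modes, Input Relations and Probes}

On an open interval $\Lambda\subset(0,\infty)$, we say that neuron $p$ of a solution is
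\begin{itemize}
\item \emph{free} if it is not switching, or if $|x_p|\ne r_p$ throughout;
\item \emph{sliding} if it is switching, $|x_p|\equiv r_p$, and $\ip{x_p}{J_p}$ has no zero;
\item \emph{singular} if it is switching, $|x_p|\equiv r_p$, and $\ip{x_p}{J_p}\equiv0$.
\end{itemize}
By continuity, every interval has a subinterval on which each neuron is in one of these \emph{modes}. The mode of a free switching neuron includes its side $\epsilon_p\in\{0,1\}$; in all other cases put $\epsilon_p=0$. A solution is \emph{regular} on $\Lambda$ if all its neurons are free or sliding. For a sliding neuron, $\ip{x_p}{\dot x_p}=0$ determines $\theta_p$. Thus a regular solution satisfies
\begin{equation}\label{reg}
\dot x_p=\Pi_p\big(F_p^{\epsilon_p}+I_p\big),\qquad
\Pi_pv=\begin{cases}v,&p\text{ free},\\[1mm]
v-\dfrac{\ip{x_p}{v}}{\ip{x_p}{J_p}}J_p,&p\text{ sliding}.\end{cases}
\end{equation}
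In the sliding case $\Pi_p$ has kernel $\RR J_p$ and image $x_p^\perp$.

Let $x,\tilde x$ be regular on $\Lambda$, with the same input. Tildes mark the quantities belonging to $\tilde x$. The curve $\zeta=(x,\tilde x,D,\tilde D)$ lies in the open set $\Omega\subset\HH^{6n}$ on which the denominators in \eqref{reg} are nonzero. For $w\in\HH$, let $X_{q,w}$ be the analytic vector field on $\Omega$ with $x_q$-component $\Pi_qw$, with $\tilde x_q$-component $\tilde\Pi_qw$, and with all other components zero.

Let $\mathcal F$ be the smallest ring of functions on $\Omega$ that is closed under partial differentiation and contains the coordinates, the reciprocals of these denominators, and the real components of all $f_q(x_q)$, $f_q(\tilde x_q)$, $F^\epsilon_p$, $\tilde F^\epsilon_p$. This ring is countable, and it depends only on the network and the modes.

\begin{definition}
An \emph{input relation} on an interval is a triple $(\Phi,q,w)$, with $\Phi\in\mathcal F$ and $w\in\{1,i,j,k\}$, such that $\Phi\circ\zeta$ vanishes identically there and $(X_{q,w}\Phi)\circ\zeta$ has no zero.
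\end{definition}

When $D$ and $\tilde D$ are differentiable, the derivative of an input relation can be solved for one component of $I$. The first lemma shows that an unobserved error always produces such a relation.

\begin{lemma}\label{L1}
Assume \textup{(A1)--(A3)}. If $x,\tilde x$ are regular on $\Lambda$, with $x_O\equiv\tilde x_O$ and $x\not\equiv\tilde x$ there, then an input relation holds on a subinterval.
\end{lemma}

\begin{proof}
Suppose not. Then $\mathcal N=\{\Phi\in\mathcal F:\Phi\circ\zeta\equiv0\text{ on }\Lambda\}$ is invariant under all $X_{q,w}$ with $w\in\{1,i,j,k\}$. We say that a vector or a matrix belongs to $\mathcal N$ if its entries do. By (A3), it suffices to show that $x_p\equiv\tilde x_p$ implies $x_q\equiv\tilde x_q$ for every edge $q\to p$. Put
\[
U_q=f_q'(x_q)\Pi_q,\qquad\tilde U_q=f_q'(\tilde x_q)\tilde\Pi_q .
\]
These maps have rank $4$ for a free neuron and rank $3$ for a sliding one.

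\emph{Step 1: $\tilde F_p^{\epsilon_p}-F_p^{\epsilon_p}\in\mathcal N$.} Neuron $p$ has the same mode in both solutions. If it is free, the claim follows from \eqref{reg}. Suppose that it slides. Applying $X_{p,w}$ to $\tilde x_p-x_p$ gives $\tilde\Pi_p=\Pi_p$ along $\zeta$. Comparing kernels and using \eqref{reg}, we obtain
\[
\tilde J_p-\lambda J_p\in\mathcal N,\qquad\tilde F^0_p-F^0_p-\mu J_p\in\mathcal N,
\]
where $\lambda=\ip{x_p}{\tilde J_p}/\ip{x_p}{J_p}$ and $\mu=\ip{x_p}{\tilde F_p^0-F_p^0}/\ip{x_p}{J_p}$ belong to $\mathcal F$.

Take $q$ from (A2), and write $A=A^0_{pq}$ and $E=A^1_{pq}-A^0_{pq}$. Both maps are invertible. Applying $X_{q,w}$ gives, along $\zeta$ and for all $w\in\HH$,
\[
E(\tilde U_q-\lambda U_q)w\in\RR J_p,\qquad A(\tilde U_q-U_q)w-\mu EU_qw\in\RR J_p .
\]
Multiply the first expression by $AE^{-1}$ and subtract the second. Then
\[
\big((1-\lambda)A+\mu E\big)U_qw\in\operatorname{span}\{J_p,AE^{-1}J_p\}.
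\]
Since $U_q$ has rank at least $3$, the map $(1-\lambda)A+\mu E$ is not invertible. By (A2), $\lambda=1$ and $\mu=0$ along $\zeta$. This proves the claim.

\emph{Step 2: propagation along an edge.} Now let $q\to p$ be any edge. Apply $X_{q,w}$ to the function in Step 1 and cancel $A^{\epsilon_p}_{pq}$. This gives $\tilde U_q-U_q\in\mathcal N$. By comparison of ranks, $q$ is free in both solutions or sliding in both.

Fix $t\in\Lambda$, and let $\Delta$ be the value of $f_q(\tilde x_q)-f_q(x_q)$ at $\zeta(t)$. The derivative of this function along $X_{q,w}$ is $(\tilde U_q-U_q)w$. Since $X_{q,w}$ is linear in $w$, all iterated derivatives along it vanish at $\zeta(t)$, for every $w\in\HH$. By analyticity, the function equals $\Delta$ on the integral curve of $X_{q,w}$ through $\zeta(t)$.

If $q$ is free, then $f_q(\tilde x_q(t)+w)-f_q(x_q(t)+w)=\Delta$ for small $w$, hence for all $w$. Iterating this identity and using boundedness gives $\Delta=0$.

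If $q$ slides, the flows keep $x_q$ and $\tilde x_q$ on the sphere $\mathbb S=\{|v|=r_q\}$. The map that sends a small $w$ to the time-one value of $x_q$ has differential $\Pi_q$ at $0$. Its image therefore contains an open subset of $\mathbb S$, and $f_q+\Delta$ maps this subset into the compact analytic hypersurface $\Sigma=f_q(\mathbb S)$.

Consider the points of $\mathbb S$ having a neighborhood that $f_q+\Delta$ maps into $\Sigma$. They form a nonempty open set. This set is also closed, by the identity theorem applied to a local defining function of $\Sigma$ composed with $f_q+\Delta$. Since $\mathbb S$ is connected, $\Sigma+\Delta\subset\Sigma$, and compactness gives $\Delta=0$.

In both cases, injectivity of $f_q$ yields $\tilde x_q(t)=x_q(t)$.
\end{proof}

\begin{definition}
A continuous input $I$ is \emph{rough} if it satisfies no identity
\begin{equation}\label{rough}
v_0(t)+\ip{v_1(t)}{I(t)}+\ip{v_2(t)}{I(\varsigma(t))}=0
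\end{equation}
on a compact interval, with $v_0,v_1,v_2,\varsigma$ Lipschitz, $0\le\varsigma(t)<t$, and $v_1$ nowhere zero.
\end{definition}

Let $w_1,w_2,\dots$ run cyclically through the standard real basis of $\HH^n$. Define the probe
\begin{equation}\label{probe}
P(t)=\sum_{l=1}^\infty a_l(t)\sin(4^{l^2}t)\,w_l,\qquad a_l(t)=2^{-l^2}\,l^{-1/(1+t)} .
\end{equation}
It is continuous, satisfies $|P|<1$, and depends only on $n$.

\begin{lemma}\label{L2}
If $I^0$ is locally Lipschitz and $\eta\ne0$, then $I^0+\eta P$ is rough. The bounded rough inputs form a dense $G_\delta$ set among bounded continuous inputs with the supremum norm.
\end{lemma}

\begin{proof}
Fix $t\ge0$, and let $s=O(4^{-l^2})$ with $t+s\ge0$. The terms of index less than $l$ have total Lipschitz constant $O(2^{(l-1)^2})$. Those of index greater than $l$ have total size $O(2^{-(l+1)^2})$. Hence, as $l\to\infty$,
\begin{equation}\label{inc}
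P(t+s)-P(t)=a_l(t)\big[\sin(4^{l^2}(t+s))-\sin(4^{l^2}t)\big]w_l+O(2^{-l^2-2l}).
\end{equation}
The error term is $o(a_l(t))$.

Suppose that $I=I^0+\eta P$ satisfies \eqref{rough}, and let $t$ be an interior point of the interval. Choose $s_l\in[0,2\pi4^{-l^2}]$ so that the bracket in \eqref{inc} has modulus at least $1$. Take the increment of \eqref{rough} from $t$ to $t+s_l$. The Lipschitz functions contribute $O(s_l)=o(a_l(t))$. By \eqref{inc} at $\varsigma(t)$, the increment of $P\circ\varsigma$ is $O(a_l(\varsigma(t)))$. This is also $o(a_l(t))$, because $\varsigma(t)<t$. Thus $\ip{v_1(t)}{w_l}\to0$. It follows that $v_1(t)=0$, a contradiction.

Bounded locally Lipschitz inputs are dense, so rough inputs are dense. Fix a rational interval and an integer $M\ge1$. Consider the inputs that satisfy \eqref{rough} there with coefficient norms and Lipschitz constants at most $M$, with $|v_1|\ge1/M$, and with $t-\varsigma(t)\ge1/M$. They form a closed set by the Arzel\`a--Ascoli theorem. The inputs that are not rough form the countable union of these sets.
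\end{proof}

Histories are only continuous and multipliers only measurable. The last lemma allows repeated differentiation in spite of this.

\begin{lemma}\label{L3}
Let $V_0,V_1,\Theta$ be analytic maps on an open set $\mathcal U\subset\RR^a\times\RR^b$. Let $(Z,W):\Lambda\to\mathcal U$ be continuous, with $Z$ locally Lipschitz, and suppose that
\begin{equation}\label{dae}
\dot Z=V_0(Z,W)+V_1(Z,W)\theta\quad\text{a.e.},\qquad\Theta(Z,W)=0
\end{equation}
for a measurable vector $\theta$. Then, near some $t_0\in\Lambda$, system \eqref{dae} has an analytic solution $(Z^*,W^*,\theta^*)$ with $(Z^*,W^*)(t_0)=(Z,W)(t_0)$.
\end{lemma}

\begin{proof}
Choose an analytic submanifold $M\subset\mathcal U$ of least dimension that contains the curve $(Z,W)$ on some subinterval, and restrict to that subinterval. It has the following property.

$(*)$ An analytic function on $M$ that vanishes along the curve near a time $t_0$ vanishes on a neighborhood of $(Z,W)(t_0)$ in $M$.

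Otherwise, take in a chart a partial derivative of least order that is not identically zero along this piece of the curve. Some derivative of one order less vanishes along the curve and has nonzero differential at one of its points. Its zero set is locally a smaller submanifold containing the curve on a subinterval. This contradicts the choice of $M$.

Let $\mathrm{pr}:M\to\RR^a$ be the projection. Choose a time at which $d\,\mathrm{pr}$ has its largest rank along the curve. By $(*)$, all larger minors vanish nearby on $M$. After shrinking $M$ and $\Lambda$, the rank theorem makes $\mathrm{pr}$ a submersion onto an analytic submanifold $M_1$ containing $Z(\Lambda)$. Let $Q$ be the orthogonal projection onto the normal space of $M_1$. Then
\[
QV_1\theta=-QV_0\quad\text{for almost every }t.
\]

Choose $t_0$ at which $QV_1$ has its largest rank along the curve, and fix a nonzero minor of that order. Solve the corresponding rows for the corresponding entries of $\theta$, setting the other entries to zero. This defines an analytic function $\theta^\sharp$ on $M$ near $(Z,W)(t_0)$. For almost every nearby time the full linear system is consistent and has the same rank, so $\theta^\sharp$ solves all its rows.

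By continuity and $(*)$, both $Q(V_0+V_1\theta^\sharp)$ and $\Theta$ vanish on a neighborhood in $M$. Lift $V_0+V_1\theta^\sharp$ to a vector field on $M$ by an analytic right inverse of $d\,\mathrm{pr}$. Its integral curve through $(Z,W)(t_0)$, together with $\theta^\sharp$, is the required solution.
\end{proof}

\section{Main results}

Fix $T_0<T$. For $t>T_0$, consider all solutions of \eqref{drive} that reproduce the record on $[0,t]$. Let $\hat x(t)$ be their common value at $t$, and put $\hat x(t)=0$ if they disagree. With $e=y-\hat x$, define the $O$-controller
\begin{equation}\label{ctrl}
u_p(t)=\begin{cases}0,&t\le T_0,\\[1mm]
-\big(2M+\kappa+\kappa|e_p|^2\big)\dfrac{e_p}{|e_p|},&t>T_0,\end{cases}
\qquad\kappa=\frac{\pi}{2(T-T_0)} .
\end{equation}
Here $M$ bounds the total of the three sums in \eqref{drive}, and $e_p/|e_p|$ means the closed unit ball at $e_p=0$. The feedback is of a standard fixed-time form. The issue is whether $\hat x=x$.

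\begin{theorem}\label{T1}
Assume \textup{(A1)} and \textup{(A2)}, and put $T_1=\max\{2\tau,\delta\}$.
\begin{enumerate}
\item[(i)] Suppose that \textup{(A3)} holds and $I$ is rough, for example $I=I^0+\eta P$ with $I^0$ constant and $\eta\ne0$. Then the record determines every solution after $T_1$. For every $T>T_1$, controller \eqref{ctrl} with $T_0=T_1$ achieves FXTSYN within $T$.
\item[(ii)] If some neuron outside $O$ has no path of connections to $O$, then no $O$-controller achieves FXTSYN, for any continuous input.
\end{enumerate}
In particular, if $I$ is rough and every connection is an edge, FXTSYN is possible if and only if \textup{(A3)} holds.
\end{theorem}

\begin{proof}
(i) First, no solution has a singular neuron on an interval in $(\tau,\infty)$. There $x$ and $D$ are locally Lipschitz, and a singular neuron would satisfy
\[
0=\ip{x_p}{\dot x_p}=\ip{x_p}{F^0_p}+\ip{x_p}{I_p}\quad\text{a.e.}
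\]
By continuity, this is an identity \eqref{rough} with $v_2=0$ and $|v_1|=r_p$.

Now let $x,\tilde x$ have the same record on $[0,T']$, where $T'>T_1$, and suppose that they differ somewhere in $[T_1,T']$. They then differ throughout an interval $\Lambda\subset(T_1,T')$. After shrinking $\Lambda$, both are regular on it, and Lemma \ref{L1} gives an input relation $(\Phi,q,w)$.

Since $\sigma(\Lambda)\subset(\tau,T')$, we can shrink $\Lambda$ further so that either $\sigma$ is constant, or $\dot\sigma$ has no zero and both solutions are regular on $\sigma(\Lambda)$. In either case
\[
\frac d{dt}g(x(\sigma(t)))=b(t)+L(t)I(\sigma(t))
\]
with $b$ and $L$ locally Lipschitz. In the first case they are zero. In the second case this follows from \eqref{reg}, because $x$ and $D$ are locally Lipschitz on $\sigma(\Lambda)$ and $\sigma$ is $C^2$. Moreover, $\dot z(t)=h(x(t))-h(x(t-\delta))$ is locally Lipschitz because $t>\delta$. The same statements hold for $\tilde x$.

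Differentiating $\Phi\circ\zeta=0$ now gives an identity \eqref{rough} on a compact subinterval, with $\varsigma=\sigma$. One component of $v_1$ is $(X_{q,w}\Phi)\circ\zeta$, which has no zero. This contradicts roughness. Hence the record determines $x$ after $T_1$.

It follows that $\hat x(t)=x(t)$ for $t>T_1$. Whatever the multipliers, the sums in the drive and response equations differ by at most $2M$. Therefore
\[
\frac d{dt}|e_p|\le-\kappa(1+|e_p|^2)\quad\text{for a.e.\ $t>T_1$ with }e_p\ne0 .
\]
The closed-loop inclusion is upper semicontinuous with compact convex values, and this bound makes its solutions global. While $\arctan|e_p|$ is positive, it decreases at rate at least $\kappa$. So $e_p=0$ for $t\ge T_1+\pi/(2\kappa)=T$.

(ii) The neurons in $O$ and those with a path of connections to $O$ form a closed subsystem. Fix a solution of it, and solve the remaining equations with an arbitrary history. For a remaining neuron $q$ and any $T$, the quantity $x_q(T)-e^{-d_qT}x_q(0)$ is bounded independently of that history. Thus two solutions with the same record differ at $T$.
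\end{proof}

The reconstruction is continuous with respect to measurement errors, although the histories do not form a compact set.

\begin{corollary}
Under the hypotheses of Theorem \ref{T1}(i), let $T>T_1+\rho$ and $R,\varepsilon>0$. There is $\varepsilon'>0$ such that any two solutions with $|x(0)|,|\tilde x(0)|\le R$ and $\|x_O-\tilde x_O\|_{L^2(0,T)}\le\varepsilon'$ satisfy $|x(T)-\tilde x(T)|\le\varepsilon$.
\end{corollary}

\begin{proof}
Otherwise take a sequence of offending pairs with $\varepsilon'\to0$. They are uniformly bounded and uniformly Lipschitz on $[0,T]$. Along a subsequence they converge uniformly there, and their multipliers converge weakly-$*$. The limits satisfy \eqref{fil} on $[\rho,T]$, have equal records, and differ at $T$. Since $I(\cdot+\rho)$ is rough, this contradicts Theorem \ref{T1} with initial time $\rho$.
\end{proof}

The probe \eqref{probe} contains arbitrarily high frequencies. We next replace it by an entire function. For any $\eta,\omega>0$ and $I^0\in\HH^n$, let
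\begin{equation}\label{band}
I(t)=I^0+\eta\sum_{l=1}^\infty2^{-l}\big(\xi_l\cos(\omega t/l)+\xi_l'\sin(\omega t/l)\big).
\end{equation}
All real components of $\xi_l,\xi'_l\in\HH^n$ are independent and uniform on $[-1,1]$. The controller knows the realized input, but not the drive history.

\begin{theorem}\label{T2}
Assume \textup{(A1)--(A3)} and $\tau(t)\equiv\tau$, and let $I$ be given by \eqref{band}. Put
\[
T_2=\begin{cases}4n\tau,&\delta\in\{0,\tau\},\\
\lceil28n\log_2(4n\chi)\rceil\,\rho,&\text{otherwise, where }\chi=\rho/\min\{\tau,\delta\}.\end{cases}
\]
For each continuous history $\phi$, the following holds with probability one. The record determines every solution $x$ with history $\phi$ after $T_2$. For every $T>T_2$, controller \eqref{ctrl} with $T_0=T_2$ gives $y=x$ on $[T,\infty)$, for every response history.
\end{theorem}

The proof compares two numbers. Hiding an error during one delay step imposes one functional condition, whereas an earlier piece of the competing solution supplies only $N$ free functions. We first make this precise.

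Let $\Gamma=\{l\tau+l'\delta:l,l'\in\mathbb Z_{\ge0}\}$, and call its elements \emph{nodes}. The \emph{parents} of a node $s$ are $s+\tau$ and $s+\delta$. A \emph{frame} is a bounded open interval $\Lambda\subset(0,\infty)\setminus\Gamma$. Every interval of positive times contains a frame. Given a frame, let $\Gamma_+$ be the finite set of nodes with $\Lambda-s\subset(0,\infty)$, and let $\Gamma_0$ be the set of their parents outside $\Gamma_+$. These sets do not change when $\Lambda$ is shrunk. Write $x^s(t)=x(t-s)$ for $t\in\Lambda$, and use the same notation for other functions. A property holds \emph{at node $s$} if it holds on $\Lambda-s$.

\begin{lemma}\label{L4}
Under the hypotheses of Theorem \ref{T2}, fix $\phi$. With probability one, every solution $x$ with history $\phi$ has the following properties.
\begin{enumerate}
\item[(a)] It has no singular neuron on any interval.
\item[(b)] Let $\tilde x$ be a solution with the same record on $[0,T]$, and let $\Lambda\subset(0,T)$ be a frame. Let $S\subset\Gamma_+$ and $S'\subset(\Gamma_+\cup\Gamma_0)\setminus S$. Suppose that $\tilde x^s-x^s$ has no zero for $s\in S$, and vanishes identically at every parent of an element of $S$ outside $S\cup S'$. Then $|S|\le N|S'|$.
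\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: countably many types of failure.} Suppose that (a) holds and (b) fails. Shrink $\Lambda$ so that $x$ is regular at all nodes of $\Gamma_+$. By Lemma \ref{L1}, we may also assume that at each $s\in S$ all neurons of $\tilde x$ have modes, and either one of them is singular or the pair is regular and has an input relation.

If (a) fails, choose a frame on which $x$ has modes at all nodes of $\Gamma_+$, including a singular one. Translate the frame to the largest node with a singular neuron. Then $x$ has a singular neuron at node $0$ and is regular at all other nodes of the new $\Gamma_+$. We treat this as the case $\tilde x=x$, $S=\{0\}$, $S'=\emptyset$, and discard the untilded variables at node $0$. No other node uses them. In both cases $|S|>N|S'|$.

Consider a node of $S$ with a singular neuron $p$. Let $B$ be the set of neurons of $\tilde x$ that are not free, and put
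\[
M_B=\{v\in\HH^n:|v_q|=r_q\text{ for }q\in B\}.
\]
This is a connected analytic manifold of dimension $N-|B|$. For each fixed $D$, the function $\ip{v_p}{J_p(v,D)}$ is not identically zero on $M_B$. Indeed, take $q$ from (A2). Changing $v_q$ changes $J_p$ by a nonzero vector independent of $v_p$, and $v_p$ can be chosen not orthogonal to that vector.

The fields $v_qi,v_qj,v_qk$ on the spheres, and the coordinate fields on the other factors, span the tangent spaces of $M_B$. By analyticity, some iterated derivative of this function along these fields is not identically zero along $(\tilde x^s,\tilde D^s)$. Take one of least order, and let $\Psi$ be the derivative preceding it. After shrinking $\Lambda$, the function $\Psi$ vanishes along the curve, and its differential along $M_B$ does not vanish there. There are countably many possible $\Psi$.

Finally, shrink $\Lambda$ to have rational endpoints. The \emph{type} of the failure records which assertion fails, together with $\Lambda$, $S$, $S'$, the modes, the input relations and the functions $\Psi$. There are countably many types. Fix one, and let $\mathcal B$ be the set of coefficient sequences in \eqref{band} for which it occurs. By Fubini's theorem, it suffices to show that the product $\mathcal B^m$ is contained in a null set, where
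\[
m=N|\Gamma_0|+1 .
\]
The reason for taking $m$ copies is that they all share the history $\phi$.

\emph{Step 2: an analytic solution.} Take $m$ inputs from $\mathcal B$ and a failure of the fixed type for each. Let $Z$ consist of $t$ and, for every copy, the variables $(x^s,z^s)_{s\in\Gamma_+}$ and $(\tilde x^s,\tilde z^s)_{s\in S}$. Let $W$ consist of $(\phi^s)_{s\in\Gamma_0}$, listed once, and of $(\tilde x^s)_{s\in S'}$ for every copy. Let $\theta$ list the multipliers of the neurons that are not free.

At parents outside $S\cup S'$, replace $\tilde x^s$ by $x^s$. Then \eqref{fil} and the equations $\dot z^s=h(x^s)-h(x^{s+\delta})$, with their tilded versions, form a system \eqref{dae} with analytic coefficients. For $\Theta=0$ take the threshold equalities and all the equations $\Phi=0$ and $\Psi=0$. For $\mathcal U$ take the open set on which the denominators at regular nodes, the functions $X_{q,w}\Phi$, and the differentials of the $\Psi$ along $M_B$ are nonzero.

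Lemma \ref{L3} provides an analytic solution near some $t_0$, with the same inputs. From now on we use this solution. Its multipliers may leave $[0,1]$, which does not matter below.

\emph{Step 3: counting free functions.} We designate some scalar functions as \emph{free} and finitely many others as \emph{states}. A quantity is \emph{expressed} if it is an analytic function of the states and finitely many derivatives of the free functions. Declare all components of $W$ free. In each copy, treat the nodes of $\Gamma_+$ in decreasing order. At every stage the derivatives of the new states will be expressed, so derivatives of quantities from previous stages remain expressed.

\begin{itemize}
\item If $s\notin S$, the $N$ components of $I^s$ are free, and $x^s,z^s$ are states. Their derivatives are expressed by \eqref{reg} and the equation for $z^s$.

\item If $s\in S$ has an input relation $(\Phi,q,w)$, then $x^s,z^s,\tilde x^s,\tilde z^s$ are states. Differentiating $\Phi=0$ and using \eqref{reg} expresses the $(q,w)$-component of $I^s$. The other $N-1$ components are free.

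\item If $s\in S$ has a singular neuron, then $\tilde z^s$ is a state, as are $x^s,z^s$ when present. By the implicit function theorem, $\Psi=0$ gives $\tilde x^s$ as an analytic function of $\tilde D^s$ and $N-|B|-1$ coordinates. These coordinates and the $|B|$ multipliers of $\tilde x^s$ are free, making $N-1$ functions. Equation \eqref{fil} for $\tilde x^s$ expresses $I^s$, and \eqref{reg} then expresses $\dot x^s$.
\end{itemize}

The functions $I^s$ of all copies have $\nu=mN|\Gamma_+|$ real components. The number of free functions is
\[
N|\Gamma_0|+m\big(N|S'|+N|\Gamma_+|-|S|\big)\le N|\Gamma_0|+\nu-m=\nu-1 .
\]
The formulas depend only on the type and on the implicit function charts, which can be taken from a fixed countable family. In particular, they do not depend on the random coefficients.

Let $\mathcal J_L(t)\in\RR^{\nu(L+1)}$ list the derivatives of orders $0,\dots,L$ of these $\nu$ components. Each differentiation raises the order of the free functions by at most one. Hence $\mathcal J_L(t_0)$ lies in the image of one of countably many deterministic analytic maps $\Xi$. Each is defined on an open set of dimension at most $(\nu-1)(L+1)+c$, where $c$ depends only on the type. Fix $L>c$, so that
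\begin{equation}\label{dim}
1+(\nu-1)(L+1)+c<\nu(L+1).
\end{equation}

\emph{Step 4: probability zero.} For fixed $t$, the vector $\mathcal J_L(t)$ is an affine function of the coefficients, and finitely many of them already give a surjective linear part. To see this, consider one real component of one copy. If surjectivity failed, there would be polynomials $\psi_s$, not all zero, with
\[
\sum_{s\in\Gamma_+}\psi_s(\lambda)e^{\lambda(t-s)}=0\qquad\text{for }\lambda=\sqrt{-1}\,\omega/l,\quad l=1,2,\dots
\]
The sum is entire in $\lambda$, so it would vanish identically. This is impossible for distinct nodes $s$.

We can therefore cover $\Lambda$ by countably many intervals, on each of which some $\nu(L+1)$ real coefficients give an invertible linear part. Fix all other coefficients. The equation $\mathcal J_L(t)=\Xi(v)$ determines the selected coefficients as a smooth function of $(t,v)$. By \eqref{dim}, the image of this function has Lebesgue measure zero.

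The event that the equation has a solution $(t,v)$ is a countable union of compact sets in the product topology, so it is measurable. By Fubini's theorem it is null. Countably many such events cover $\mathcal B^m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Take an input for which Lemma \ref{L4} holds. Suppose that $x,\tilde x$ have the same record on $[0,T']$, with $T'>T_2$, and differ somewhere in $[T_2,T']$. Choose a frame in $(T_2,T')$ on which they differ everywhere. Shrink it so that, at each node of $\Gamma_+\cup\Gamma_0$, the difference either vanishes identically or has no zero. Let $\mathcal E$ be the set of nodes of the second kind. Put $R_l=|\mathcal E\cap[0,l\rho]|$ and $K=T_2/\rho$.

For $0\le l\le K$, apply Lemma \ref{L4}(b) with $S=\mathcal E\cap[0,l\rho]$ and $S'=\mathcal E\cap(l\rho,(l+1)\rho]$. This gives
\begin{equation}\label{growth}
R_0=1,\qquad R_l\le N(R_{l+1}-R_l).
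\end{equation}

If $\delta\in\{0,\tau\}$, then $K=N$ and $R_{l+1}-R_l\le1$. By \eqref{growth} each increment equals $1$, so $R_N=N+1$. But \eqref{growth} also gives $R_N\le N$.

Otherwise put $a=N\chi\ge4$, so that $K=\lceil7N\log_2a\rceil$. By \eqref{growth},
\[
R_{K+1}\ge(1+1/N)^{K+1}\ge2^{K/N}\ge a^7 .
\]
Since $\log_2a\le a/2$, we have $K+2\le4Na$. Counting all nodes in $[0,(K+1)\rho]$ gives
\[
R_{K+1}\le\chi(K+2)^2\le16a^4<a^7 .
\]
Both cases are contradictory, so the record determines $x$ after $T_2$. The estimate for the controller is the one in Theorem \ref{T1}.
\end{proof}

We turn to lower bounds. Let $n\ge3$, $O=\{1\}$, $d_p=1$ and $\tau(t)\equiv\tau$. Let all activations equal the componentwise hyperbolic tangent $f$. Consider two networks without switching. Both have $A_{1q}=1$ for $q\ge2$. The first also has $B_{q,q+1}=1$ for $1\le q<n$, and the second also has $C_{12}=1$. All other coefficients vanish. Both networks satisfy (A1)--(A3).

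\begin{theorem}\label{T3}
Let $I$ be any input of class $C^r$, where $r\in\{0,1,\dots,\infty\}$. Put $T_3=\min\{r+2,n-2\}\,\tau$ for the first network. For the second, suppose that $\delta>0$ and put $T_3=\delta$. For every solution $x$ with constant history and every $T<T_3$ close enough to $T_3$, some solution has the same record on $[0,T]$ and a different value at $T$.

Consequently, no $O$-controller achieves FXTSYN within a time less than $T_3$. For $n\ge4$, the time $T_1$ in Theorem \ref{T1} cannot be reduced by any choice of continuous input. No smooth input makes the record of the first network determine $x$ after a time less than $(n-2)\tau$.
\end{theorem}

\begin{proof}
\emph{The first network.} Put $K=\min\{r+2,n-2\}$ and let $(K-1)\tau<T<K\tau$. We construct $\tilde x=x+e$ with $e_1=0$. For $0\le l\le K$ and $t\in(0,\tau)$, write $x_{q,l}(t)=x_q(t+(l-1)\tau)$, and define $e_{q,l}$ in the same way. Thus $l=0$ refers to the history. By induction on $l$, each $x_{q,l}$ is of class $C^{r+1}$. Put
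\[
G_{q,l}[v]=f(x_{q,l}+v)-f(x_{q,l}).
\]
Consider functions supported in a fixed compact subinterval of $(0,\tau)$. For $0\le b\le K-1$ we have $b\le r+1$. Hence $G_{q,l}$ and its pointwise inverse map $C^b$-small functions of this kind to $C^b$-small functions of this kind.

Set $e_{q,l}=0$ when $q+l>K+2$, and $e=0$ before time $-\tau$. Since $n\ge K+2$, the equation of neuron $n$ is satisfied. The other equations on $[0,K\tau]$ read, for $1\le l\le K$,
\begin{align}
G_{q+1,l-1}[e_{q+1,l-1}]&=\dot e_{q,l}+e_{q,l},\qquad2\le q<n,\label{lb1}\\
G_{2,l-1}[e_{2,l-1}]&=-\sum_{q=2}^nG_{q,l}[e_{q,l}].\label{lb2}
\end{align}
Choose for $e_{2,K}$ a small smooth bump that is nonzero at $T-(K-1)\tau$. Solve \eqref{lb1} and \eqref{lb2} for level $l-1$, successively for $l=K,\dots,1$. Inductively, the functions at level $l$ are $C^l$-small, are supported in the support of the bump, and vanish when $q+l>K+2$. Hence $x+e$ has a continuous history and solves \eqref{drive} on $[0,K\tau]$. It has the same record as $x$, and $e_2(T)\ne0$.

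\emph{The second network.} Let $0<T<\delta$. Change only neuron $2$, putting $\tilde x_2=x_2+\varepsilon e^{-t}$ for $t\ge0$. Then $\Delta=f(\tilde x_2)-f(x_2)$ is $O(\varepsilon)$ in $C^1[0,T]$. Define
\[
\Delta(t-\delta)=\dot\Delta(t)+\Delta(t),\qquad0\le t\le T.
\]
On $[T-\delta,0]$, interpolate continuously by a function of size $O(\varepsilon)$ so that $\int_{-\delta}^0\Delta=-\Delta(0)$. Extend $\Delta$ as a constant before $-\delta$. For small $\varepsilon\ne0$, the formula $\tilde x_2=f^{-1}(f(x_2)+\Delta)$ defines a continuous history.

The function $\Delta(t)+\int_{t-\delta}^t\Delta$ vanishes at $0$ and has zero derivative on $[0,T]$. Thus neuron $1$ receives the same signal in both solutions, while $\tilde x_2(T)\ne x_2(T)$.

The consequences follow from the observation after Definition 2.2. For the last two, take $r=0$ and $r=\infty$, respectively.
\end{proof}

\section{Examples}

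The following examples are verified directly and do not rely on simulations.

\medskip
\noindent\textbf{Example 1.} Consider the two-neuron network of \cite[Example 1]{ZYKL}. Its activations are multiples of the componentwise hyperbolic tangent, with $\tau(t)=0.4+0.3\sin t$ and $\delta=0.4$. The off-diagonal weights are
\begin{align*}
a^0_{12}&=-1-1.5i-1.7j+1.3k,&a^1_{12}&=-0.6+1.5i-1.7j+1.3k,\\
a^0_{21}&=1.5+3.5i-2j-1.5k,&a^1_{21}&=-1.9-1.5i-1.7j+1.3k .
\end{align*}
Each pair is linearly independent over $\RR$. So (A1)--(A3) hold for $O=\{1\}$ and for $O=\{2\}$. With the input $\eta P$, for any $\eta\ne0$, either neuron alone allows FXTSYN within every $T>1.4$. With the same activations and delays, this bound holds for almost every choice of weights on a block of $256$ pixels, of which any one is observed.

\medskip
\noindent\textbf{Example 2.} The probe cannot simply be omitted. Take $n=3$, $O=\{1\}$, $d_p=1$, $I=0$ and equal activations. Let $A_{12}=A_{13}=1$ be the only nonzero coefficients. Exchanging $x_2$ and $x_3$ gives another solution with the same record. If $x_2(0)\ne x_3(0)$, the two solutions differ at all positive times. Thus FXTSYN is impossible, although (A1)--(A3) hold for the componentwise hyperbolic tangent.

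\medskip
\noindent\textbf{Example 3.} Real-valued neurons behave differently. Observe $x_1$ in
\[
\dot x_1=-x_1+a(x_1)\tanh x_1+b(x_1)\tanh x_2+I_1,\qquad\dot x_2=-x_2+I_2 ,
\]
where $(a,b)=(10,1)$ for $|x_1|\le1$ and $(a,b)=(-10,\frac12)$ otherwise. Since $10\tanh1>3$, both vector fields point toward $x_1=1$ at that threshold whenever $|I_1|\le1$. Hence $x_1\equiv1$ is a solution whatever $x_2$ does, and no such input permits FXTSYN. This persists under small changes of the weights.

A sliding real neuron therefore transmits nothing. A sliding quaternion neuron still moves in three directions, which is the fact used in Step 1 of Lemma \ref{L1}.

\section{Conclusions}

For bilateral QVMNNs with mixed delays that satisfy (A1)--(A3), an arbitrarily small probe removes the need to observe the whole drive network. The resulting settling time can be any number above $\max\{2\tau,\delta\}$, and this bound is optimal in the worst case for $n\ge4$. For constant delays, a band-limited probe works almost surely for each drive history. When $\delta\in\{0,\tau\}$, the worst-case time after which it determines the state lies between $(n-2)\tau$ and $4n\tau$.

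The results require a known model, a probe applied to all neurons, and control of all response neurons. The estimate $\hat x$ is defined by consistency with the record. We have not given an efficient algorithm for it or a quantitative bound on its sensitivity to noise. It also remains open whether the logarithm in Theorem \ref{T2} is needed, and whether one band-limited probe can serve all histories at once.

\end{document}
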